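# Reciprocity of IPA Derivatives in Stochastic Fluid Models with Exponential Silences

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fluid queue with buffer size $c$ and constant service rate $\beta$, Infinitesimal Perturbation Analysis (IPA) yields mirror-image formulas for two derivatives: workload with respect to $c$, and loss with respect to $\beta$. This paper asks how the two are related. Let $J_W$ be the long-run average workload and $J_V$ the long-run loss rate. Suppose that the inflow alternates between exponential silences and independent, identically distributed bursts of finite mean volume, whose rate is at least $h>\beta$. For every $c$ that is not an atom of the net burst volume, we prove
$$\frac{\partial J_W}{\partial c}+\frac{\partial J_V}{\partial\beta}\;>\;\frac{c\,(h-4\beta)}{2\beta(h-\beta)}\left|\frac{\partial J_V}{\partial c}\right|,$$
and we show that the coefficient is the best possible. The proof rests on a path transformation that turns a passage of the buffer from empty to full into an exact sample of the passage from full to empty. For an on–off source of rate $h$ we also obtain an exact formula. It shows that the left-hand side vanishes at all such buffer sizes if and only if the on-times are exponential and $h=2\beta$.

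**Key words and phrases.** Stochastic Fluid Models (SFM), Infinitesimal Perturbation Analysis (IPA), reciprocity, path decomposition, congestion pricing.

## 1 Introduction

A Stochastic Fluid Model (SFM) describes a network node by an inflow rate, a service rate $\beta$ and a buffer of size $c$. Wardi, Melamed, Cassandras and Panayiotou [17], following [3], showed that the derivatives of its loss volume $L_V$ and cumulative workload $L_W$ can be read off one sample path. Suppose that a nonempty period begins at $\xi$, is first full at $u$, is last full at $v$, and ends at $\eta$. It then contributes $\eta-u$ to $\partial L_W/\partial c$, and $v-\xi$ to $-\partial L_V/\partial\beta$.

These two derivatives concern different metrics and different parameters, yet reading the graph of the workload backwards exchanges their formulas. It is natural to ask whether the long-run averages $J_W$ and $J_V$ satisfy the *reciprocity relation*
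$$\frac{\partial J_W}{\partial c}=-\frac{\partial J_V}{\partial\beta},\tag{1.1}$$
and, if they do not, which side is larger.

The relation does hold in the Brownian approximation. For net input with drift $m-\beta$ and variance $s^2$, the stationary formulas in [6] can be written as $J_W=\partial\Psi/\partial\beta$ and $J_V=-\partial\Psi/\partial c$, where
$$\Psi=-\frac{s^2}{2}\log\int_0^c e^{2(m-\beta)y/s^2}\,dy .$$
Eq. (1.1) is then an equality of mixed partial derivatives, like a Maxwell relation in thermodynamics.

The question also has a meaning in congestion pricing. Gibbens and Kelly [5] identified $[\xi,v]$ as the critical congestion interval, during which extra traffic causes extra loss. Since $v$ is not known in real time, a substitute familiar from that line of work is to mark traffic during $[u,\eta]$. For a thin flow of constant rate, the left-hand side of (1.1) is the fraction of its traffic that gets marked, and the right-hand side is the marginal loss that it causes.

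The two sides differ through the durations of the *rise* $[\xi,u]$ and the *fall* $[v,\eta]$. Such crossing times have the same law for one-dimensional diffusions [2], and for birth–death queues by reversibility. Recent papers [11, 12] study the failure of a related first-passage symmetry for run-and-tumble and other Markov models. For Lévy processes with one-sided jumps, the transform of each duration follows from the work of Mijatović and Pistorius [10]. Decompositions of such paths at their extremes appear in [15], and busy periods of finite on–off queues are treated in [4]. Matrix formulas for sensitivities of Markov-modulated fluid models are given in [1]. We know of no earlier result that couples the rise with the fall, or that orders the two sides of (1.1), for a general burst law.

This paper considers inflows made of exponential silences and i.i.d. bursts of arbitrary shape and rate at least $h>\beta$ (Assumption 2.1). It obtains the following results.

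1. A rise can be cut into pieces which, placed in the opposite order and joined by independent shorter falls, form an exact sample of a fall. On average, the inserted falls span more than half of the buffer (Proposition 3.1).

2. The difference between the two sides of (1.1) has a sharp lower bound, whose coefficient depends only on $c$, $\beta$ and $h$. In particular, the left-hand side is the larger one whenever $h\ge4\beta$, and the factor 4 cannot be lowered (Propositions 3.2 and 4.2).

3. For an on–off source the difference has an exact formula. It is nonnegative if the on-times have decreasing failure rate and $h\ge 2\beta$, and nonpositive if they have increasing failure rate and $h\le2\beta$. It vanishes identically in $c$ exactly when the on-times are exponential and $h=2\beta$ (Propositions 4.1, 4.3 and 4.4).

The construction in the first item was suggested by loop erasure and Wilson's algorithm [9, 18], where the law of the erased loops does not depend on the order in which sites are treated. Our proof is direct and does not use that theory.

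Section 2 sets up the model. Section 3 gives the path transformation and the general inequality, Section 4 treats on–off sources, and Section 5 concludes. The passage from finite horizons to long-run averages is justified in the appendix.

## 2 The Model and Its IPA Derivatives

Let $\alpha(t)$ be the inflow rate, and let $\beta>0$ and $c>0$ be constants. The workload $x(t)$ starts at $0$ and changes at rate $\alpha(t)-\beta$, except that it is held in $[0,c]$. The loss rate $\gamma(t)$ equals $\alpha(t)-\beta$ while the buffer is full, and is zero otherwise. Put
$$L_V=\int_0^T\gamma(t)\,dt,\qquad L_W=\int_0^Tx(t)\,dt .$$

Call a nonempty period *lossy* if fluid is lost during it. Let $\xi_k,u_k,v_k,\eta_k$ be the start, the first full time, the last full time and the end of the $k$th lossy period. Suppose that $[0,T]$ contains $N_T$ lossy periods, the last of them possibly truncated at $T$. Propositions 3.1, 3.2 and 4.1 of [17] state that, in the absence of simultaneous events,
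$$\frac{\partial L_V}{\partial c}=-N_T,\qquad \frac{\partial L_W}{\partial c}=\sum_{k\le N_T}(\eta_k-u_k),\qquad \frac{\partial L_V}{\partial\beta}=-\sum_{k\le N_T}(v_k-\xi_k).\tag{2.1}$$

No comparison of the two sums is possible for arbitrary traffic. Take a periodic on–off inflow that fills and empties the buffer once per period, and let the workload oscillate $m$ times between $c/4$ and $c/2$ on the way up. As $m\to\infty$, the two sums, per unit time, tend to $0$ and $1$. Placing the oscillations on the way down gives $1$ and $0$. We therefore impose the following assumption throughout.

**Assumption 2.1.**

(a) The inflow alternates between *silences*, where $\alpha=0$, and *bursts*, and it begins with a silence. All silences and bursts are independent. The silences are exponential with rate $\lambda$. The bursts are copies of a random, piecewise continuously differentiable rate function $\varphi$ on a random interval $[0,S)$, with $S>0$ and $E\int_0^S\varphi(t)\,dt<\infty$.

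(b) There is a constant $h>\beta$ such that $\varphi\ge h$.

(c) The *net burst volume* $B=\int_0^S(\varphi(t)-\beta)\,dt$ satisfies $P(B=c)=0$.

Part (c) excludes at most countably many buffer sizes, and we call the others *admissible*. No restriction is placed on the load. The assumption covers any finite superposition of independent on–off sources with exponential off-times, on-times of finite mean, and peak rates of at least $h$.

The *rise* is the path of $x$ on $[\xi_1,u_1]$, and the *fall* is its path on $[v_1,\eta_1]$. Their durations are denoted by $\tau_R$ and $\tau_F$.

**Lemma 2.1.** Under Assumption 2.1, $E\eta_1<\infty$, and the limits $J_V=\lim L_V/T$ and $J_W=\lim L_W/T$ exist and are constant with probability 1 (w.p.1). The three estimators in (2.1), divided by $T$, converge w.p.1 to the corresponding partial derivatives of $J_V$ and $J_W$. Moreover, $\partial J_V/\partial c=-1/E\eta_1$, and
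$$\frac{\partial J_W}{\partial c}+\frac{\partial J_V}{\partial\beta}=(E\tau_F-E\tau_R)\left|\frac{\partial J_V}{\partial c}\right|.\tag{2.2}$$

**Proof.** See Appendix A. □

We call the left-hand side of (2.2) the *defect*.

## 3 Rearranging a Rise into a Fall

Let $Z$ be the unconstrained process with $dZ/dt=\alpha(t)-\beta$. Under $P_z$ it starts from level $z$ at the beginning of a silence. Silences include their left endpoints. A *visit* to $y$ is a time $t$ in a silence at which $Z(t)=y$. Since silences are memoryless, the process restarts with law $P_y$ at each successive visit to $y$. Under $P_z$, w.p.1 no silence or burst ends exactly at a prescribed level, and we disregard such events.

The nonempty periods are i.i.d. Hence the rise has the law of $Z$ started at $0$ with a burst, conditioned to reach $c$ before returning to $0$, and stopped at $c$. Every full period ends when a silence begins, and each such time starts an independent attempt to reach $0$ before returning to $c$. Hence the fall has the law of $Z$ under $P_c$, conditioned on the success of that attempt and stopped at $0$.

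### 3.1 Decomposition of a Fall

Write $\circ$ for concatenation of paths. For measures on paths, $M\circ M'$ is the image of the product measure under concatenation. For $z\in(l,r]$ and $y\in[l,r)$, define a measure on paths from $z$ to $y$ by
$$M^{l,r}_{z,y}(f)=E_z\sum_t f(Z|_{[0,t]}),$$
where the sum is over the visits $t\ge0$ to $y$ such that $l<Z<r$ on $(0,t)$. Let $G^{l,r}(z,y)$ be its total mass, and let $\bar M^{l,r}_{z,y}$ be the normalized measure.

The law of a fall from $r$ to $l$ is $F^{l,r}=\bar M^{l,r}_{r,l}$. Define $W$ by
$$1/W(r-l)=G^{l,r}(r,l)=P_r(Z\text{ reaches }l\text{ before returning to }r).$$
This probability is positive, depends only on $r-l$, and is nonincreasing in $r-l$. Thus $W$ is finite and nondecreasing.

**Lemma 3.1.** For $l<y\le z<r$,
$$G^{l,r}(z,y)=\frac{W(r-z)\,W(y-l)}{W(r-l)},\qquad F^{l,r}=F^{z,r}\circ\bar M^{l,r}_{z,y}\circ F^{l,y}.\tag{3.1}$$

**Proof.** Cut a path from $r$ to $l$ at its first visit to $z$ and at its last visit to $y$. Before the first cut the path lies in $(z,r)$. A visit to $y$ is the last one exactly when the path afterwards stays in $(l,y)$ until it reaches $l$. Summing over the index of that visit and restarting at both cuts gives
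$$M^{l,r}_{r,l}=M^{z,r}_{r,z}\circ M^{l,r}_{z,y}\circ M^{l,y}_{y,l}.$$
Comparing total masses gives the first identity. Normalizing gives the second. □

### 3.2 Decomposition of a Rise

We select some of the bursts of the rise, and call them *skeleton bursts*. A burst that reaches $c$ is cut off there.

Skeleton burst $0$ is the first burst of the rise. It runs from $z_0=0$ to a level $z_1$. For $i\ge1$, if $z_i<c$, skeleton burst $i$ is the last burst of the rise that starts below $z_i$. It runs from a level $y_i$ to a level $z_{i+1}$. The selection stops at the index $n\ge0$ for which $z_{n+1}=c$, and we put $y_{n+1}=c$.

After skeleton burst $i$ the rise stays above $z_i$, since otherwise a later burst would start below $z_i$. Therefore
$$0=z_0<y_1<z_1<y_2<\dots<y_n<z_n<y_{n+1}=c .$$

Let $\Sigma$ be the sequence of skeleton bursts, together with their levels. Removing them leaves $n$ *pieces* $\Pi_1,\dots,\Pi_n$, where $\Pi_i$ leads from $z_i$ to $y_i$. The intervals $(z_{i-1},y_i)$, $1\le i\le n+1$, are the *gaps*. Their total length is $c-\sigma$, where
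$$\sigma=\sum_{i=1}^n(z_i-y_i).$$

**Proposition 3.1.** Let Assumption 2.1 hold. Given the rise, let $D_1,\dots,D_{n+1}$ be conditionally independent paths, with $D_i$ of law $F^{z_{i-1},y_i}$. Then:

1. The path
$$D_{n+1}\circ\Pi_n\circ D_n\circ\Pi_{n-1}\circ\dots\circ\Pi_1\circ D_1\tag{3.2}$$
has the law $F^{0,c}$ of the fall, and is independent of $\Sigma$.

2. $E\sigma<c/2$.

In words, one obtains a fall by deleting the skeleton of a rise, listing the remaining pieces from last to first, and bridging the gaps with independent falls. Each piece is still traversed forwards in time.

**Proof.** *Step 1: one skeleton burst.* For $l<z<c$, let $R^l_z$ be the law of $Z$ under $P_z$, stopped at $c$ and restricted to the event that $c$ is reached before $l$. Let $\pi^l(z)$ be its mass. Set $\pi^l(z)=0$ for $z\le l$, and $\pi^l(z)=1$ for $z\ge c$. Translating the path shows that $\pi^l$ is nondecreasing.

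Put $\mu=\lambda/\beta$. During silences, bursts begin at rate $\lambda$ and $Z$ decreases at speed $\beta$. So for $f\ge0$, summing over the times $t$ at which a burst begins before $Z$ leaves $(l,c)$,
$$E_z\sum_t f(Z|_{[0,t]})=\mu\int_l^cM^{l,c}_{z,y}(f)\,dy .$$
A path counted by $R^l_z$ has exactly one burst that starts below $z$, ends above $z$, and is followed by no return to $z$ before $c$ is reached. It is the last burst that starts below $z$. Each burst is independent of the past, and the process restarts at its end. Hence, as an identity for the three parts into which this burst divides the path,
$$R^l_z=\mu\int_l^zE\left[M^{l,c}_{z,y}\circ\delta_{\omega_y}\circ R^z_{y+B}\;;\;y+B>z\right]dy .\tag{3.3}$$
Here $\delta_{\omega_y}$ is the unit mass at the path $\omega_y$ of a fresh burst started from $y$, and $B$ is the net volume of that burst. If $y+B\ge c$, the burst is cut off at $c$ and the last factor is omitted.

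Normalize (3.3). Given $y$ and the burst, the first and third parts are independent, with laws $\bar M^{l,c}_{z,y}$ and normalized $R^z_{y+B}$. By the first identity in (3.1), the density of $y$ on $(l,z)$ is proportional to
$$W(y-l)\;E\,\pi^z(y+B).\tag{3.4}$$

*Step 2: the law of the pieces.* Given skeleton burst $0$, with $z_1<c$, the rest of the rise has the normalized law $R^{z_0}_{z_1}$. Apply Step 1 repeatedly. On $\{n\ge i\}$, given the rise up to the end of skeleton burst $i-1$, the rest has the normalized law $R^{z_{i-1}}_{z_i}$. All later skeleton bursts are functions of that rest, and $n$ is finite. It follows that, given $\Sigma$, the pieces are independent and $\Pi_i$ has law $\bar M^{z_{i-1},c}_{z_i,y_i}$.

*Step 3: the rearrangement.* Condition on $\Sigma$. Put $Q_{n+1}=D_{n+1}$ and $Q_i=Q_{i+1}\circ\Pi_i\circ D_i$. The law of $Q_{n+1}$ is $F^{z_n,c}$. If $Q_{i+1}$ has law $F^{z_i,c}$, then by (3.1) the law of $Q_i$ is
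$$F^{z_i,c}\circ\bar M^{z_{i-1},c}_{z_i,y_i}\circ F^{z_{i-1},y_i}=F^{z_{i-1},c}.$$
Thus $Q_1$ has conditional law $F^{0,c}$, whatever the value of $\Sigma$. This proves part 1.

*Step 4: the gaps.* Both factors in (3.4) are nondecreasing in $y$. So on $\{n\ge i\}$, given the earlier skeleton bursts, the mean of $y_i$ is at least the midpoint of $(z_{i-1},z_i)$. Hence
$$E[z_i-y_i\,;\,n\ge i]\le\tfrac12E[z_i-z_{i-1}\,;\,n\ge i].$$
Summing over $i$ gives $E\sigma\le\frac12Ez_n<c/2$. □

### 3.3 The Reciprocity Inequality

**Proposition 3.2.** Under Assumption 2.1,
$$\frac{\partial J_W}{\partial c}+\frac{\partial J_V}{\partial\beta}\;>\;\frac{c\,(h-4\beta)}{2\beta(h-\beta)}\left|\frac{\partial J_V}{\partial c}\right|.\tag{3.5}$$
In particular, $\partial J_W/\partial c>-\partial J_V/\partial\beta$ whenever $h\ge4\beta$.

**Proof.** Realize the fall by (3.2). The pieces take the same time in the rise and in the fall. The paths $D_i$ descend a net distance $c-\sigma$ at speed at most $\beta$. The skeleton bursts climb a total distance $c+\sigma$ at speed at least $h-\beta$. In this coupling, therefore,
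$$\tau_F-\tau_R\ge\frac{c-\sigma}{\beta}-\frac{c+\sigma}{h-\beta}.$$
Since $E\sigma<c/2$,
$$E\tau_F-E\tau_R>\frac{c}{2\beta}-\frac{3c}{2(h-\beta)}=\frac{c\,(h-4\beta)}{2\beta(h-\beta)},$$
and (2.2) gives (3.5). □

Thus, under Assumption 2.1 with $h\ge4\beta$, marking from the first loss until the buffer empties overcharges a thin constant-rate flow, at every load and for every burst law.

Let $X_R$ and $X_F$ be the volumes drained during the silences of the rise and of the fall. The same coupling gives $X_F\ge X_R+c-\sigma$. So the silent time of a fall is stochastically larger than that of a rise, and
$$\rho(c):=\frac{EX_F-EX_R}{c}>\frac12 .\tag{3.6}$$

## 4 On–Off Sources

In this section Assumption 2.1 holds with $\varphi\equiv h$, so that $B=(h-\beta)S$. Put $K(z)=\mu P(B>z)$, where $\mu=\lambda/\beta$ as before.

If bursts are collapsed to jumps and time is measured in drained volume, $Z$ becomes a compound Poisson process with drift $-1$. We use its classical two-sided exit formula ([14]; [8], Theorem 8.1). For $0<z\le r$,
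$$P_z(Z\text{ reaches }0\text{ before exceeding }r)=\frac{W(r-z)}{W(r)},\tag{4.1}$$
where
$$W(z)=1+\int_0^zw(t)\,dt,\qquad w=K+K*w=\sum_{j\ge1}K^{*j}.\tag{4.2}$$
Taking $z=r$ shows that this is the function $W$ of Section 3. We set $W=0$ on $(-\infty,0)$. The function $w$ is positive, locally bounded and right-continuous, and $w(0)=\mu$.

Since $W(z)-W(z-B)$ is the $dW$-measure of $(z-B,z]$, Eq. (4.2) gives
$$w(z)=\int_{[0,z]}K(z-t)\,dW(t)=\mu E[W(z)-W(z-B)].\tag{4.3}$$
By (4.1) and (4.3), the ratio $q(z)=w(z)/W(z)$ is $\mu$ times the probability that a path started at $0$ with a burst exceeds $z$ before returning to $0$. Hence $q$ is nonincreasing.

### 4.1 A Formula for the Defect

**Proposition 4.1.** For an on–off source satisfying Assumption 2.1,
$$\frac{\partial J_W}{\partial c}+\frac{\partial J_V}{\partial\beta}=\frac{c\,(\rho(c)\,h-2\beta)}{\beta(h-\beta)}\left|\frac{\partial J_V}{\partial c}\right|,\tag{4.4}$$
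where
$$\rho(c)=\frac1c\int_0^c\Delta(y)\,dy,\qquad \Delta(y)=W(y)-\frac{w(y)\,[W(c)-W(c-y)]}{w(c)}.\tag{4.5}$$

**Proof.** The rise climbs a total of $X_R+c$, and the fall climbs a total of $X_F-c$. Thus
$$\tau_R=\frac{X_R}\beta+\frac{X_R+c}{h-\beta},\qquad \tau_F=\frac{X_F}\beta+\frac{X_F-c}{h-\beta},$$
and (4.4) follows from (2.2) and the definition (3.6) of $\rho$.

The volume drained by a path is the integral over $y$ of its number of visits to $y$. So it suffices to show that, for almost every $y$, the mean numbers of visits $n_F(y)$ and $n_R(y)$ of the fall and the rise differ by $\Delta(y)$.

Write $G=G^{0,c}$ and $\pi=\pi^0$. A path from $z\in(0,c]$ that reaches $0$ before exceeding $c$ either avoids $y$ or has a last visit to $y$. For $z\ne y$, Eq. (4.1) therefore gives
$$\frac{W(c-z)}{W(c)}=\frac{W(y-z)}{W(y)}+\frac{G(z,y)}{W(y)} .$$
This also holds for $z>c$, with $G(z,y)=0$. Taking $z=c$ gives $G(c,y)=W(y)/W(c)$. Taking $z=B$ and using (4.3), we get, whenever $P(B=y)=0$,
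$$\mu\,EG(B,y)=w(y)-\frac{W(y)w(c)}{W(c)}.$$
Similarly, $\pi(y)=1-W(c-y)/W(c)$ and $\mu\,E\pi(B)=w(c)/W(c)$. Restarting at each visit to $y$ now yields
$$n_F(y)=\frac{G(c,y)\,(1-\pi(y))}{1/W(c)}=\frac{W(y)W(c-y)}{W(c)},$$
$$n_R(y)=\frac{EG(B,y)\;\pi(y)}{E\pi(B)}=\left[\frac{w(y)}{w(c)}-\frac{W(y)}{W(c)}\right][W(c)-W(c-y)].$$
Their difference is $\Delta(y)$. □

### 4.2 Sharpness

Substituting $\rho=1/2$ in (4.4) gives the right-hand side of (3.5).

**Proposition 4.2.** Fix $c>0$ and $h>\beta>0$. Over all on–off sources satisfying Assumption 2.1,
$$\inf\rho(c)=\tfrac12,\qquad\sup\rho(c)=\infty .$$
Consequently, the coefficient in (3.5) cannot be increased, and there is no upper bound of the same form. If $h<4\beta$, some such source has $\partial J_W/\partial c<-\partial J_V/\partial\beta$.

**Proof.** *The infimum.* By (3.6), it suffices to approach $1/2$. Let $B$ equal a constant $b\in(c/2,c)$, and let $\mu\to0$. Then $K=\mu1_{[0,b)}$. Uniformly for $y\in[0,c]$, Eq. (4.2) gives
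$$W(y)=1+O(\mu),\qquad w(y)=\mu1_{\{y<b\}}+O(\mu^2),$$
$$W(c)-W(c-y)=\mu\,(y-c+b)^++O(\mu^2),\qquad w(c)=\mu^2(2b-c)+O(\mu^3).$$
By (4.5),
$$c\rho(c)\to c-\frac1{2b-c}\int_{c-b}^b(y-c+b)\,dy=c-\frac{2b-c}2 .$$
This limit tends to $c/2$ as $b\uparrow c$.

*The supremum.* For $A,\varepsilon>0$, let $w(z)=1+(A/\varepsilon)e^{-z/\varepsilon}$. The kernel $K$ that solves $w=K+K*w$ has Laplace transform
$$\frac{N(s)}{N(s)+s(1+\varepsilon s)},\qquad N(s)=1+(A+\varepsilon)s .$$
The quadratic denominator is positive at $0$ and negative at the zero $-1/(A+\varepsilon)$ of $N$. So it has two negative zeros, one on each side of the zero of $N$, and both residues are positive. Thus $K=\mu P(B>\cdot)$ for some $\mu>0$ and some mixture $B$ of two exponential laws.

As $\varepsilon\to0$, we have $w(c)\to1$,
$$\int_0^cW(y)\,dy\to(1+A)c+\frac{c^2}2,\qquad \int_0^cw(y)[W(c)-W(c-y)]\,dy\to\frac{c^2}2 .$$
Hence $\rho(c)\to1+A$, and $A$ is arbitrary. □

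### 4.3 On-Times with Monotone Failure Rate

The on-time has *increasing failure rate* (IFR) if
$$K(a+t)K(s)\le K(a+s)K(t)\qquad\text{for all }a\ge0,\ 0\le s<t,\tag{4.6}$$
and *decreasing failure rate* (DFR) if the opposite inequality holds. Deterministic and Erlang laws are IFR. Mixtures of exponential laws, including those with heavy tails, are DFR.

**Proposition 4.3.** For an on–off source satisfying Assumption 2.1:

1. If the on-time is IFR, then $1/2<\rho(c)\le1$. If also $h\le2\beta$, the defect is nonpositive.

2. If the on-time is DFR, then $\rho(c)\ge1$. If also $h\ge2\beta$, the defect is nonnegative.

**Proof.** We compare $\Delta(y)$ with $1$ at each level. The computation is of the kind used to show that convolution preserves the reversed hazard rate order [13].

Fix $y\in(0,c)$, put $z=c-y$, and define
$$f(s)=\int_{[0,z]}K(z-t+s)\,dW(t).$$
By (4.3), $w(z+\cdot)=f+K*w(z+\cdot)$. The solution of this renewal equation is $w(z+\cdot)=f+w*f$. With $m(ds)=W(y-s)\,ds$ on $(0,y)$, it follows that
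$$w(c)=f(y)+\int f(s)\,q(y-s)\,m(ds),\qquad W(c)-W(z)=\int f\,dm .$$
In the same way, (4.2) gives
$$w(y)=K(y)+\int K(s)\,q(y-s)\,m(ds),\qquad W(y)-1=\int K\,dm .$$
Let $H(s,t)=f(t)K(s)-f(s)K(t)$. Substituting these four expressions in (4.5),
$$w(c)\,[\Delta(y)-1]=\int H(s,y)\,m(ds)+\iint_{s<t}H(s,t)\,[q(y-t)-q(y-s)]\,m(ds)\,m(dt).$$
The bracket in the double integral is nonnegative because $q$ is nonincreasing. Since $f$ is a positive mixture of the functions $K(a+\cdot)$, for $s<t$ we have $H(s,t)\le0$ in the IFR case and $H(s,t)\ge0$ in the DFR case. Accordingly, $\Delta\le1$ or $\Delta\ge1$. The assertions follow from (3.6), (4.4) and (4.5). □

### 4.4 Exact Reciprocity

Exponential on-times are both IFR and DFR, so for them $\rho\equiv1$. That case of (4.4) can also be checked from the stationary law of the two-state Markov fluid queue. We now prove the converse.

**Proposition 4.4.** Fix $\beta$ and an on–off source satisfying parts (a) and (b) of Assumption 2.1.

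1. $\rho(c)=1$ for all admissible $c$ if and only if the on-time is exponential.

2. Eq. (1.1) holds for all admissible $c$ if and only if the on-time is exponential and $h=2\beta$.

**Proof.** By (4.4), Eq. (1.1) is equivalent to $\rho(c)=2\beta/h$. By (4.5), $\rho(c)\to1$ as $c\to0$. So part 2 follows from part 1, and it remains to show that $\rho\equiv1$ forces exponential on-times.

Put $U=W-1$ and $I(c)=\int_0^cU(y)\,dy$. By (4.5), the condition $\rho(c)=1$ reads
$$w(c)I(c)=U(c)^2-(w*U)(c).\tag{4.7}$$
By right-continuity it holds for all $c>0$. Every function $\tilde w(z)=\mu e^{\kappa z}$ solves (4.7), because $\tilde w(y)[\tilde U(c)-\tilde U(c-y)]=\tilde w(c)\tilde U(y)$. We show that $w$ is one of these functions.

*Step 1: smoothness.* The right-hand side of (4.7) is continuous, so $w$ is continuous. That side is then continuously differentiable, so $w\in C^1(0,\infty)$, and
$$Iw'=Uw-w*w .$$
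By (4.3), $w$ is a difference of two nondecreasing functions. Hence $w'$ is integrable near $0$, and $(w*w)'=\mu w+w*w'$. It follows that $w\in C^2(0,\infty)$, and
$$I(c)\,w''(c)=\int_0^cw'(t)\,[w(c)-w(c-t)]\,dt=\iint_{s,t<c<s+t}w'(s)\,w'(t)\,ds\,dt .\tag{4.8}$$

*Step 2: behavior at the origin.* Let $\epsilon(a)=\int_0^a|w'(t)|\,dt$, which tends to $0$ with $a$. For small $c$ we have $I(c)\ge\mu c^2/4$. In (4.8), one of $s,t$ exceeds $c/2$. Therefore
$$|w''(c)|\le\frac8{\mu c^2}\,\epsilon(c)\,[\epsilon(c)-\epsilon(c/2)].\tag{4.9}$$
By Fubini's theorem, $\int_0^a[\epsilon(c)-\epsilon(c/2)]\,dc/c\le\epsilon(a)\log2$. Integrating the inequality $|w'(t)|\le|w'(a)|+\int_t^a|w''|$ over $t\in(0,a)$, we obtain, for small $a$,
$$\epsilon(a)\le a|w'(a)|+\int_0^ac\,|w''(c)|\,dc\le a\,\epsilon'(a)+\frac{8\log2}{\mu}\,\epsilon(a)^2 .$$
So $a\epsilon'(a)\ge\frac34\epsilon(a)$ near $0$. This makes $a^{-3/4}\epsilon(a)$ nondecreasing there, whence $\epsilon(a)=O(a^{3/4})$. By (4.9), $w''(c)=O(c^{-1/2})$. Thus $w'(0+)$ exists and is finite.

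*Step 3: uniqueness.* Take $\kappa=w'(0+)/\mu$ in $\tilde w$, and put $e(c)=\sup_{(0,c]}|w'-\tilde w'|$. Both $w$ and $\tilde w$ satisfy (4.8). On a bounded interval the following estimates hold, for a suitable constant $C$:

- $I$ and $\tilde I$ are at least $c^2/C$, and they differ by at most $c^3e(c)/6$.
- The two right-hand sides of (4.8) are at most $Cc^2$ in absolute value, and they differ by at most $Cc^2e(c)$.

Hence $|w''(c)-\tilde w''(c)|\le C'e(c)$ for a constant $C'$, and so $e(c)\le C'\int_0^ce(t)\,dt$. Gronwall's inequality gives $w=\tilde w$. By (4.2), $K(z)=\mu e^{-(\mu-\kappa)z}$, so $B$ is exponential, and so is $S$. □

## 5 Conclusion

The two mirror-image IPA derivatives of [17] obey no common constraint for arbitrary traffic, and they are equal in the Brownian approximation. For i.i.d. bursts separated by exponential silences, a fall is a rearranged rise with independent falls inserted. This gives a sharp inequality among three of the derivatives, all of which can be estimated on-line. For on–off sources with exponential silences, exact reciprocity at every buffer size singles out the Markov source whose filling and draining speeds are equal.

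The proofs use the fact that the buffer drains in a single memoryless state. They do not cover superpositions of sources that are individually slower than the server, as in [7], where several draining rates occur. Whether the defect has a comparable bound in that setting is left open.

## References

[1] A. Aksamit, M.M. O'Reilly, and Z. Palmowski, "Sensitivity Analysis of Stochastic Fluid Models: Stationary and Transient Quantities with Applications", arXiv:2605.21209, 2026.

[2] A.M. Berezhkovskii, G. Hummer, and S.M. Bezrukov, "Identity of Distributions of Direct Uphill and Downhill Translocation Times for Particles Traversing Membrane Channels", *Physical Review Letters*, Vol. 97, 020601, 2006.

[3] C.G. Cassandras, Y. Wardi, B. Melamed, G. Sun, and C.G. Panayiotou, "Perturbation Analysis for Online Control and Optimization of Stochastic Fluid Models", *IEEE Transactions on Automatic Control*, Vol. 47, 1234–1248, 2002.

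[4] P. Dube, F. Guillemin, and R.R. Mazumdar, "Scale Functions of Lévy Processes and Busy Periods of Finite-Capacity M/GI/1 Queues", *Journal of Applied Probability*, Vol. 41, 1145–1156, 2004.

[5] R.J. Gibbens and F.P. Kelly, "Resource Pricing and the Evolution of Congestion Control", *Automatica*, Vol. 35, 1969–1985, 1999.

[6] J.M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley, New York, 1985.

[7] D. Anick, D. Mitra, and M.M. Sondhi, "Stochastic Theory of a Data-Handling System with Multiple Sources", *The Bell System Technical Journal*, Vol. 61, 1871–1894, 1982.

[8] A.E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, Heidelberg, 2014.

[9] G.F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[10] A. Mijatović and M.R. Pistorius, "On the Drawdown of Completely Asymmetric Lévy Processes", *Stochastic Processes and their Applications*, Vol. 122, 3812–3836, 2012.

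[11] I. Neri, "Martingale Approach for First-Passage Problems of Time-Additive Observables in Markov Processes", arXiv:2504.03441, 2025.

[12] Y. Sarmiento, B. Walter, D. Das, S. Mahapatra, É. Roldán, and R.J. Harris, "First-Passage-Time Asymmetry for Biased Run-and-Tumble Processes", arXiv:2505.24483, 2025.

[13] M. Shaked and J.G. Shanthikumar, *Stochastic Orders*, Springer, New York, 2007.

[14] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, New York, 1967.

[15] C. Vardar-Acar, M. Çağlar, and F. Avram, "Maximum Drawdown and Drawdown Duration of Spectrally Negative Lévy Processes Decomposed at Extremes", arXiv:1910.08297, 2019.

[16] Y. Wardi and B. Melamed, "Variational Bounds and Sensitivity Analysis of Traffic Processes in Continuous Flow Models", *Discrete Event Dynamic Systems*, Vol. 11, 249–282, 2001.

[17] Y. Wardi, B. Melamed, C.G. Cassandras, and C.G. Panayiotou, "On-Line IPA Gradient Estimators in Stochastic Continuous Fluid Models", *Journal of Optimization Theory and Applications*, Vol. 115, 369–405, 2002. Numbering refers to the July 2001 manuscript.

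[18] D.B. Wilson, "Generating Random Spanning Trees More Quickly than the Cover Time", in *Proc. 28th ACM Symposium on Theory of Computing*, 296–303, 1996.

## Appendix A Long-Run Averages and Their Derivatives

We use the following pathwise bounds from [16], as applied in Appendix A of [17]. In the parameter $c$, the function $L_W$ is Lipschitz with constant $T$, and $L_V$ is Lipschitz with a constant bounded by the largest possible number of nonempty periods in $[0,T]$. Here that number is at most the number of bursts begun by time $T$. In the parameter $\beta$, the function $L_V$ is Lipschitz with constant $2T$.

**Proof of Lemma 2.1.** *Step 1: regeneration.* Let $\Theta=[c_1,c_2]\times[\beta_1,\beta_2]$ contain $(c,\beta)$ in its interior, with $c_1>0$ and $0<\beta_1<\beta_2<h$. Choose $s_0>0$ with $P(S>s_0)>0$. Put $b_0=(h-\beta_2)s_0$, and choose an integer $m>2c_2/b_0$.

Group the silence–burst pairs into consecutive blocks of $m+1$ pairs. Call a block *good* if its first $m$ silences are shorter than $b_0/(2\beta_2)$, its first $m$ bursts are longer than $s_0$, and its last silence is longer than $c_2/\beta_1$. For every parameter in $\Theta$, a good block causes a loss and then empties the buffer.

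The blocks are i.i.d., and each is good with positive probability. By Wald's identity, the end $T^*$ of the first good block has finite mean, and so has the volume that arrives by then. We have $\eta_1\le T^*$ throughout $\Theta$. The times $\eta_k$ are regeneration times, so the renewal–reward theorem gives the limits $J_V$ and $J_W$ on $\Theta$.

*Step 2: limits of the estimators.* Say that a *tie* occurs if a burst ends just as the buffer becomes full, or a silence ends just as it becomes empty. A tie requires either $B=c$ for a single burst, or a linear equation that involves the length of a silence. At a parameter satisfying Assumption 2.1(c), therefore, w.p.1 no tie occurs. For fixed $T$, w.p.1 the buffer does not become full or empty exactly at $T$.

On such a path, a small change of parameter does not alter which bursts fill the buffer and which silences empty it. The times $\xi_k$ and $v_k$ stay fixed, while $u_k$ and $\eta_k$ move continuously. The loss in the $k$th lossy period is $\int_{\xi_k}^{v_k}(\alpha(t)-\beta)\,dt-c$. Apart from finitely many times in $[0,T]$, the derivative $\partial x(t)/\partial c$ equals $1$ on the intervals $(u_k,\eta_k)$ and $0$ elsewhere. This confirms (2.1) under our assumption.

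By the renewal–reward theorem, the three expressions in (2.1), divided by $T$, converge w.p.1 to
$$-\frac1{E\eta_1},\qquad\frac{E(\eta_1-u_1)}{E\eta_1},\qquad-\frac{E(v_1-\xi_1)}{E\eta_1}.\tag{A.1}$$
By dominated convergence with the bound $T^*$, these limits are continuous on the set of parameters in $\Theta$ that satisfy Assumption 2.1(c).

*Step 3: interchange of limit and derivative.* Let $\theta$ be one of the two parameters, with the other held fixed. Let $L'(\theta)$ be one of the estimators in (2.1), let $J$ be the long-run average of $L$, and let $g(\theta)$ be the corresponding limit in (A.1).

The events $\{\int_0^S\varphi(t)\,dt-\beta S=c\}$ are disjoint for distinct values of $\theta$. So Assumption 2.1(c) fails for at most countably many $\theta$. By Fubini's theorem, w.p.1 we have $L'(\theta)/T\to g(\theta)$ for almost every $\theta$, as $T\to\infty$ through the integers. The Lipschitz constants of $L/T$ are bounded in $T$ w.p.1. Bounded convergence gives
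$$J(\theta_2)-J(\theta_1)=\int_{\theta_1}^{\theta_2}g(\theta)\,d\theta .$$
By the continuity shown in Step 2, $J'=g$ at the given parameter.

Finally, $(\eta_1-u_1)-(v_1-\xi_1)=\tau_F-\tau_R$. Adding the last two expressions in (A.1) therefore gives (2.2). □
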